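# Spectrum concentration during deep residual learning: gradient independence, a Lévy–Khintchine law, and the limit of training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ling, He and Qiu computed the Jacobian spectrum of a deep residual network (ResNet) by assuming that the backward weights are independent of the forward pass. They asked when training destroys this assumption, and whether multi-layer residual units can avoid a trade-off between the global and local Jacobians. We answer both questions for Gaussian weights.

For width $N$ and depth $L\to\infty$ with $L\log L=o(N)$, the assumption gives the correct singular value distribution at all inputs and for any training data until time $o(N)$. It can fail at time $\tau N$ for arbitrarily small $\tau>0$. For two-layer units we identify the spectrum by a Lévy–Khintchine formula whose Gaussian part is the known law.

Neurons with order-one updates can contribute only to the jump part of this formula, which shows how the trade-off can be avoided. For every stable scaling in which all neurons have such updates, the network is bi-Lipschitz uniformly in width and depth. Its training by gradient descent converges to a limit determined by one measure on the neuron scales.

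**Index Terms.** Residual network, Jacobian matrix, gradient independence, free probability, feature learning, infinite depth.

## I. Introduction

The singular values of the input-output Jacobian determine how a network transmits gradients. Ling, He and Qiu [1] found that, when the weight variance of a ResNet is proportional to $1/L$, the squared singular values have S-transform $e^{-\theta(1+2z)}$. Their derivation treats the backward weights as independent of the forward pass. They predicted a phase transition during training at which this approximation stops working, and left its control open.

They also raised a second problem. If a residual unit has $m>1$ layers, their scaling becomes $\sigma_w^2\asymp L^{-1/m}$. The global Jacobian is then well conditioned, but the Jacobian of each unit vanishes. They asked for an initialization that handles this trade-off. The same obstacle later appeared in the theory of infinite-depth training, where the scaling makes each unit linear in its parameters [10], [12].

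> *How long does the spectral theory of ResNets survive training, and can it coexist with residual units of order one?*

### A. Related work

The free probability approach originates in [2], and [3] obtained the ResNet law independently of [1]. At initialization and fixed depth, the independence assumption was justified in [4]–[6]. Norm bounds for residual products, of the kind in Lemma 2, appear in [7], [8]. Training limits of linear ResNets are studied in [9].

The scaling of [1], with matching learning rates, is now called Depth-μP [10], [11]. The alternative CompleteP scaling [12], [13] gives each neuron an order-one update, but its initial network tends to the identity. For two-layer units of hidden width $M$, convergence of training was proved with rates in [14], [15]; see also [16]. These error bounds vanish only when $N/(LM)\to0$, and [14] reports experimentally that the limit is different otherwise.

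A dynamical mean-field derivation allowing bounded $N/(LM)$ is given in [17]. Zhou and Bordelon [18] propose holding this ratio fixed to retain both feature learning and feature diversity, and describe the resulting dynamics. That proposal is theirs. To our knowledge, convergence in this regime has not previously been proved.

Our proof of convergence uses Gaussian conditioning [19]–[21]. Describing a limit network by operators follows [22], and the dyadic construction of a triangular operator follows [23].

### B. Our contributions

1. We prove the independence assumption in the model of [1], for every $m$, uniformly over inputs and training trajectories. The worst-case breakdown time has order $N$ (Theorem 1 and Corollary 1).
2. We compute the spectrum for two-layer units with arbitrary neuron scales (Theorem 2).
3. We show that order-one updates and a nontrivial spectrum can coexist only if order $N/L$ neurons per unit keep an order-one scale. The resulting networks are well conditioned at every input (Corollary 2 and Theorem 3).
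4. We prove convergence of training for these scalings, with no restriction on the shape $(N,M,L)$ (Theorem 4). This covers $LM\asymp N$ and a new initialization of full-width units.

## II. Problem Statement and Preliminaries

### A. Problem set up

Throughout, $N\to\infty$ and $L=L_N\to\infty$. The activation $\phi$ is $\Lambda$-Lipschitz. A *standard* matrix has independent $\mathcal N(0,1/N)$ entries. All initial weights of residual units are independent standard matrices.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ for the operator, Hilbert–Schmidt and nuclear norms. Constants do not depend on $N,M,L$.

**Model I** is the model of [1]. Its matrices are $N\times N$, the integer $m\ge1$ is fixed, and $\sigma_w^{2m}=c/L$:
$$h_1^l=\sigma_wW_1^lx^{l-1}+\text{bias},\qquad h_i^l=\sigma_wW_i^l\phi(h_{i-1}^l)+\text{bias},\qquad x^l=x^{l-1}+\phi(h_m^l).$$
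The matrices $W_i^l$ have learning rate one, which is the Depth-μP normalization. For a displacement $\Delta$ of the weights, put $\|\Delta\|_*^2=\sum_{l,i}\|\Delta W_i^l\|_F^2$.

**Model II** has two-layer units of any hidden width $M=M_N$:
$$h^l=U^lx^{l-1},\qquad x^l=x^{l-1}+V^lA\,\phi(h^l),\qquad A=\operatorname{diag}(\alpha_1,\dots,\alpha_M).$$
Neuron $(l,j)$ owns the row $u_{lj}$ of $U^l$ and the column $v_{lj}$ of $V^l$. Its scale is $\alpha_j>0$ and its learning rate is $\beta_j/\alpha_j>0$. By (5) below, $\beta_j$ measures the effect of one update on its own pre-activation. Put
$$\|\Delta\|_*^2=\sum_{l,j}\frac{\alpha_j}{\beta_j}\big(|\Delta u_{lj}|^2+|\Delta v_{lj}|^2\big),\qquad \kappa_N=\frac LN\sum_j\alpha_j .$$

A scaling is **stable** if, for a constant $C_0$,
$$\alpha_j,\beta_j\le C_0,\qquad \frac LN\sum_j\alpha_j^2\le C_0,\qquad \frac LN\sum_j\alpha_j\beta_j\le C_0. \tag{1}$$
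The second condition is the criterion of [1]. Proposition 1 shows that the third is necessary. A stable scaling is **complete** if every $\beta_j\ge1/C_0$, in which case $\kappa_N\le C_0^2$.

A **gate pattern** $D$ is a family of diagonal matrices with entries in $[-\Lambda,\Lambda]$. The local Jacobians of the two models are
$$X_l=\sqrt{c/L}\;D_m^lW_m^l\cdots D_1^lW_1^l\qquad\text{and}\qquad X_l=V^lAD^lU^l.$$
With $W$ denoting all the weights, set
$$J_l=(\mathbf I+X_l)\cdots(\mathbf I+X_1),\qquad J_0=\mathbf I,\qquad J(W,D)=J_L.$$
The true Jacobian at an input is obtained by taking the gates $\phi'(h)$. Let $\mu(J)$ be the empirical eigenvalue distribution of $JJ^\top$, and let $\mathrm d$ be the Lévy distance.

Theorems 1 and 2 use the size condition
$$L\log L=o(N)\quad\text{(Model I)},\qquad LM\log(2+\kappa_N)=o(N^2)\quad\text{(Model II)}. \tag{2}$$

### B. Signal propagation

For the training limit of Model II, take $x^0=W_{\rm in}\mathbf z$, with $\mathbf z\in\mathbb R^d$ and $d$ fixed, and the output $f=w\cdot x^L/N$. The entries of $W_{\rm in}$ and $w$ are independent $\mathcal N(0,1)$ and are not trained.

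Let $\mathcal H=\mathbb R^N$ with $\langle x,y\rangle=x\cdot y/N$. Give neuron $(l,j)$ the depth $s=l/L$ and the mass $\alpha_j/N$. Call this measure $\mathsf m$ and let $\mathcal K=L^2(\mathsf m)$. Vectors in these spaces carry their Hilbert norms $\|\cdot\|$. Define
$$(Ux)(l,j)=u_{lj}\cdot x,\qquad Va=\sum_{l,j}\alpha_j\,a(l,j)\,v_{lj}.$$

For an interval $I$, let $1_I$ be the projection onto neurons with depth in $I$. The *cells* of level $k$ are the intervals $((i-1)2^{-k},i2^{-k}]$, $1\le i\le2^k$. Summing over pairs of such cells, put
$$T_k=\sum_{I>I'}1_IUV1_{I'},\qquad T=T_\infty=\lim_kT_k .$$
For a finite network, $T=T_k$ once $2^k\ge L$. The forward and backward passes are
$$h=Ux^0+Ta,\quad a=\phi(h),\qquad p=V^*w+T^*g,\quad g=\phi'(h)p,\qquad f=\langle w,x^0+Va\rangle. \tag{3}$$
A neuron at depth $s$ receives the forward and backward signals
$$x(s)=x^0+V1_{(0,s)}a,\qquad b(s)=w+U^*1_{(s,1]}g. \tag{4}$$

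Fix inputs $\mathbf z_1,\dots,\mathbf z_P$ and losses $\ell_t\in C^1(\mathbb R^P)$, which may encode minibatches and test points. Let $\chi_q$ be the $q$th partial derivative of $\ell_t$ at the current outputs. For $y\in\mathcal H$ and a neuron $i$, step $t$ of gradient descent is
$$\begin{aligned}
(Uy)(i)&\leftarrow(Uy)(i)-\beta_i\sum_q\chi_q\,g_q(i)\langle x_q(s_i),y\rangle,\\
(V^*y)(i)&\leftarrow(V^*y)(i)-\beta_i\sum_q\chi_q\,a_q(i)\langle b_q(s_i),y\rangle .
\end{aligned} \tag{5}$$
For complete scalings, $\|\Delta\|_*$ is equivalent to the Hilbert–Schmidt norm of the displacement of $(U,V)$.

### C. Gaussian and free probability tools

**(F1)** [24] If $G$ is standard and $P,Q$ are deterministic, then with probability at least $1-e^{-r^2/2}$,
$$\sqrt N\,\|PGQ\|\le\|P\|_F\|Q\|+\|P\|\|Q\|_F+r\|P\|\|Q\|.$$
If $G$ is $N\times n$ with $n\le N$, its singular values lie within $(\sqrt n+r)/\sqrt N$ of one with probability at least $1-2e^{-r^2/2}$.

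**(F2)** [25] If a Borel set has standard Gaussian measure at least $p$, the points at distance more than $r+\sqrt{2\log(1/p)}$ from it have measure at most $e^{-r^2/2}$.

**(F3)** [26], [27] Let $G$ be standard of size $N\times n$. Suppose that $N^{-1}\operatorname{Tr}$ of every nonempty word in deterministic matrices $B_i,B_i^\top$ converges. Then the joint $*$-moments of the $GB_iG^\top$ converge in probability, and the limiting free cumulants are those limiting traces. The Wick expansion involves only these traces and $1/N$, so $n$ is unrestricted.

For a law with Stieltjes transform $G$, the S-transform is defined by $S(z)=(1+z)/(z\lambda)$, where $z=\lambda G(\lambda)-1$. It is multiplicative under free multiplicative convolution.

**(F4)** [26], [28] An element $x$ is R-diagonal if its only nonzero $*$-cumulants are the alternating ones, $c_r$, of order $2r$. The symmetrized law of $|x|$ then has even free cumulants $c_r$. Its free additive convolution with $\frac12(\delta_{-1}+\delta_1)$ is the symmetrized law of $|1+x|$.

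**(F5)** [29] Let $\psi$ be analytic on $(\mathbb C\setminus\mathbb R)\cup(-1,0)$ and real on $(-1,0)$, with $\operatorname{Im}\psi\le0$ on the upper half-plane. Then $e^\psi$ is the S-transform of a probability measure on $(0,\infty)$.

## III. Theoretical Results

### A. Gradient independence and its breakdown

**Theorem 1 (Gradient independence).** *Consider Model I, or Model II with a stable scaling, and assume (2). Let $\widetilde W$ be an independent copy of the initial weights $W$. For every $\varepsilon>0$ there is $\delta>0$ such that, for large $N$, with probability at least $1-e^{-\delta N^2/8}$,*
$$\sup_D\ \sup_{\|\Delta\|_*^2\le\delta N}\ \mathrm d\Big(\mu\big(J(W+\Delta,D)\big),\ \mu\big(J(\widetilde W,D)\big)\Big)\le\varepsilon .$$

Both $D$ and $\Delta$ may depend on the weights in any way. In particular, $D$ may be the gate pattern of the trained network at an adversarial input.

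By a gradient flow of a loss $\mathcal L\ge0$ we mean an absolutely continuous path satisfying $\int_0^t\|\dot W\|_*^2\le\mathcal L(0)-\mathcal L(t)$. Other parameters, such as biases, may be trained as well.

**Corollary 1 (Breakdown time).**

*(a) In the setting of Theorem 1, suppose $\mathcal L(0)$ is bounded in probability and $t_N=o(N)$. Replace the backward weights by $\widetilde W$, keeping the gates. The Jacobian spectrum changes by $o(1)$ in probability, uniformly over all inputs and all times $t\le t_N$.*

*(b) Take Model I with $m=1$, $\phi(x)=x$, no biases, and $\mathcal L=\|J\|_F^2/(2N)$. This is least squares with isotropic inputs and zero target. For every sufficiently small $\tau>0$, the change at time $\tau N$ exceeds a positive constant with probability tending to one.*

Part (a) follows from Theorem 1 because Cauchy–Schwarz gives $\|W(t)-W(0)\|_*^2\le t\,\mathcal L(0)$. Part (b) is proved in Appendix B.

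The difficulty in Theorem 1 is that the perturbed products need not be bounded in operator norm. The next lemma requires such bounds only for a reference product.

**Lemma 1.** *Let $J_l=B_l\cdots B_1$ satisfy $\|J_l^{\pm1}\|\le K$ for all $l$. Let $B'_l=B_l+E_l+F_l$, where*
$$\sum_l\big(\|E_l\|_1+\operatorname{rank}F_l\big)\le\eta N,\qquad \eta\le1.$$
*Then $\mathrm d\big(\mu(B'_L\cdots B'_1),\mu(J_L)\big)\le C_K\sqrt\eta$.*

*Proof.* A change of rank $r$ moves the singular value distribution function by at most $r/N$. By telescoping, dropping the $F_l$ changes the product by rank at most $\eta N$. With $G_l=J_l^{-1}E_lJ_{l-1}$,
$$(B_L+E_L)\cdots(B_1+E_1)=J_L(\mathbf I+G_L)\cdots(\mathbf I+G_1), \tag{6}$$
and $\sum_l\|G_l\|_1\le K^2\eta N$. Delete from each $G_l$ the singular values above $1/2$, at a total cost in rank of at most $2K^2\eta N$. Call the resulting product $J_LQ$.

The function
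$$\Psi(Q)=\sum_j\log^+\mathrm{sv}_j(Q)=\max_{0\le k\le N}\log\|\wedge^kQ\|$$
is subadditive over products. Moreover $\Psi(\mathbf I+G)\le\|G\|_1$, and hence $\Psi((\mathbf I+G)^{-1})\le2\|G\|_1$ when $\|G\|\le1/2$. Therefore
$$\sum_j|\log\mathrm{sv}_j(Q)|\le3K^2\eta N.$$
After a further change of rank at most $3K^2\sqrt\eta N$, all singular values of $Q$ lie in $[e^{-\sqrt\eta},e^{\sqrt\eta}]$. Each singular value of $J_LQ$ is then within a factor $e^{\sqrt\eta}$ of the corresponding one of $J_L$. ∎

**Lemma 2.** *In the setting of Theorem 1, there is $K$ such that $\max_l\|J_l^{\pm1}\|\le K$ with probability tending to one, uniformly over deterministic gate patterns.*

The proof is in Appendix A.

*Proof of Theorem 1.* Call the weights *regular* if all $\|W_i^l\|\le3$ in Model I, or all $|u_{lj}|,|v_{lj}|\le2$ in Model II. By (F1) and (2), this has probability tending to one.

*Reference sets.* Cover the probability measures on $[0,K^2]$ by $n_\varepsilon$ Borel sets of diameter at most $\varepsilon/2$. By Lemma 2 and the pigeonhole principle, each $D$ has a set $\mathcal G_D$ of regular weights, of probability at least $1/(2n_\varepsilon)$, on which:

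- $\max_l\|J_l^{\pm1}\|\le K$;
- any two of the spectra $\mu(J(\cdot,D))$ are within $\varepsilon/2$.

Fix $\delta\le1$. The weights have variance $1/N$, so by (F2), $W$ is within Frobenius distance $\sqrt{\delta N}$ of a point of $\mathcal G_D$, except with probability $e^{-\delta N^2/4}$.

*A grid of gates.* Take mesh $\sqrt\delta/(1+\kappa_N)$, with $\kappa_N=\sqrt L$ in Model I. By (2), the grid has $e^{o(N^2)}$ points. With the probability stated in the theorem, both $W$ and $\widetilde W$ are therefore close to $\mathcal G_{D^\circ}$ for every grid point $D^\circ$.

Given $D$ and $\Delta$, choose a nearest grid point $D^\circ$ and a point $W^\circ\in\mathcal G_{D^\circ}$ close to $W$. Changing $D^\circ$ to $D$ at the weights $W^\circ$ changes the $X_l$ by total nuclear norm at most $C\sqrt\delta N$. It remains to move $W^\circ$ to $W+\Delta$.

*Model I.* The changes $\Gamma_i^l$ satisfy $\sum\|\Gamma_i^l\|_F^2\le4\delta N$. Deleting their singular values above one changes the $X_l$ by total rank at most $4\delta N$. All remaining matrices have bounded norm. Telescoping within each unit bounds the remaining nuclear norm by
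$$CL^{-1/2}\sum_{l,i}\sqrt N\,\|\Gamma_i^l\|_F\le C\sqrt\delta N.$$

*Model II.* The pair $(u_{lj},v_{lj})$ moves by $e_{lj}\le e'_{lj}+e''_{lj}$, where $\sum(e'_{lj})^2\le\delta N$ and $\sum(\alpha_j/\beta_j)(e''_{lj})^2\le\delta N$. By Cauchy–Schwarz and (1), the total nuclear norm is at most
$$C\sum_{l,j}\alpha_j(e_{lj}+e_{lj}^2)\le C\sqrt{\delta N}\Big[\Big(\sum_{l,j}\alpha_j^2\Big)^{1/2}+\Big(\sum_{l,j}\alpha_j\beta_j\Big)^{1/2}\Big]+C\delta N\le C\sqrt\delta N .$$

In both models, Lemma 1 puts $\mu(J(W+\Delta,D))$ within $C\delta^{1/4}$ of $\mu(J(W^\circ,D^\circ))$. The same argument applies to $\widetilde W$ with $\Delta=0$. Choose $\delta$ so that $C\delta^{1/4}\le\varepsilon/4$. ∎

### B. Full spectrum characterization

For a finite, compactly supported measure $\sigma$ on $[0,\infty)$, define the law $\nu_\sigma$ by
$$S_{\nu_\sigma}(z)=\exp\left(-(1+2z)\int\frac{\sigma(du)}{1-u\,z(1+z)}\right). \tag{7}$$
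To see that it exists, note that for $u>0$,
$$\frac{-u(1+2z)}{1-uz(1+z)}=\frac1{z-z_+}+\frac1{z-z_-}$$
with real $z_\pm\notin[-1,0]$, so (F5) applies. The law has compact support because (7) is analytic and nonzero at the origin. Its moments, and hence the law, depend continuously on $\sigma$ when the supports stay bounded.

An atom of $\sigma$ at zero gives the S-transform of [1]. We call it the *Gaussian part*, and the rest of $\sigma$ the *jump part*. If $\theta$ is the mass of $\sigma$, expanding (7) at zero shows that $\nu_\sigma$ has mean $e^\theta$ and variance $e^{2\theta}\big(2\theta+\int u\,d\sigma\big)$.

**Theorem 2 (Lévy–Khintchine law).** *In Model II, Theorem 1 holds with $\mu(J(\widetilde W,D))$ replaced by $\nu_{\sigma_D}$, where*
$$\sigma_D=\frac1N\sum_{l,j}Y_{lj}^2\,\delta_{Y_{lj}^2},\qquad Y_{lj}=\alpha_jD^l_{jj}.$$

Thus, until time $o(N)$, the input and the training data affect the spectrum only through the empirical distribution of the scaled gates.

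*Proof.* The proof of Theorem 1 places all spectra with gates $D$ close to one deterministic measure. It therefore suffices to treat a deterministic sequence of patterns with $\Delta=0$. Pass to a subsequence along which, for every cell $I$, the part of $\sigma_D$ coming from $I$ converges to a measure $\sigma_I$. Its mass is at most $C|I|$. Let $\sigma=\sigma_{(0,1]}$.

*Reduction to finitely many factors.* Put $X_I=\sum_{l/L\in I}X_l$, and let $J^{(k)}$ be the ordered product of the $\mathbf I+X_I$ over cells of level $k$. The $X_l$ are independent and centered, with $\mathbb EX_l^\top X_l=\tau_l\mathbf I$ and $\tau_l=N^{-1}\sum_jY_{lj}^2$. So the monomials in the expansion of $J$ are orthogonal, and $J^{(k)}$ is the sum of a subset of them. With $\tau_I=\sum_{l/L\in I}\tau_l$,
$$\frac1N\mathbb E\|J-J^{(k)}\|_F^2=\prod_l(1+\tau_l)-\prod_I(1+\tau_I)\le C2^{-k}+o(1). \tag{8}$$

*One factor.* Let $G$ have all the $v_{lj}$ and $u_{lj}$ as columns. Then $X_I=GB_IG^\top$, where $B_I$ has the entry $Y_{lj}$ in position $(v_{lj},u_{lj})$ for $l/L\in I$. A word in these matrices and their transposes has zero trace unless it has even length and alternates between $B_I$ and $B_I^\top$ for one $I$. By (F3), the $X_I$ converge to $*$-free R-diagonal elements $x_I$ with
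$$\sum_{r\ge1}c_ry^r=yF_I(y),\qquad F_I(y)=\int\frac{\sigma_I(du)}{1-uy}.$$

We now follow the single-layer computation of [1]. Let $G_I$ and $S_I$ be the Stieltjes transform and S-transform of $|1+x_I|^2$. Put $z=\lambda G_I(\lambda)-1$ and $g=\sqrt\lambda\,G_I(\lambda)$. Then $g^2=z(1+z)S_I(z)$. Also $z=gR(g)$, where $R$ is the R-transform of the symmetrized law of $|1+x_I|$.

Define $v$ near zero by $g^2=v(1+v)$. The Bernoulli law in (F4) contributes $v$ to $gR(g)$. Writing $F=F_I(v(1+v))$, we obtain
$$z=v+v(1+v)F,\qquad S_I(z)=\frac1{(1+vF)\big(1+(1+v)F\big)}.$$

*The product.* On a fixed disc about zero, $F_I=O(2^{-k})$. On a smaller fixed disc it follows that $v=z+O(2^{-k})$ and
$$\log S_I(z)=-(1+2z)F_I\big(z(1+z)\big)+O(4^{-k}).$$
The limit of $\mu(J^{(k)})$ has S-transform $\prod_IS_I$, which tends to (7) as $k\to\infty$. The moments converge, so these laws converge to $\nu_\sigma$. Equation (8) and the Hoffman–Wielandt inequality for singular values complete the proof. ∎

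### C. The trade-off between global and local Jacobians

The quantity $\Theta=\sum_{l,j}(\beta_j/\alpha_j)|\nabla_{u_{lj}}f|^2$ is a lower bound on the rate at which gradient flow moves the output, per unit derivative of the loss.

**Proposition 1.** *Assume the first two conditions of (1). Let $\mathbf z\ne0$ and let $\phi$ be nonconstant and $C^1$. There is $c'>0$ such that, at initialization and for large $N$,*
$$\mathbb P\Big(\Theta\ge c'\,\frac LN\sum_j\alpha_j\beta_j\Big)\ge c'.$$

The proof is in Appendix C; compare [13] for equal scales. So the third condition of (1) is needed to keep this rate bounded.

**Corollary 2 (The trade-off).** *For a stable scaling and $b,\varepsilon>0$, the neurons with $\beta_j\ge b$ contribute at most $\Lambda C_0\varepsilon/b$ to $\sigma_D([0,\varepsilon^2])$. In particular, a complete scaling has no Gaussian part in the limit. If the mass of its measure $\sigma_D$ stays bounded below, then for some $\varepsilon>0$ the number of $j$ with $\alpha_j>\varepsilon$ is of order $N/L$.*

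*Proof.* If $|Y_{lj}|\le\varepsilon$ and $\beta_j\ge b$, then $Y_{lj}^2\le\varepsilon\Lambda\alpha_j\beta_j/b$. Sum and use (1).

For the last claim, take $\varepsilon$ small enough that the neurons with $\alpha_j\le\varepsilon$ carry at most half the mass. Each remaining neuron carries $O(1/N)$, which bounds their number from below. The bound on $\kappa_N$ bounds it from above. ∎

The trade-off is therefore unavoidable for the law of [1]. The only escape within Model II is to keep order $N/L$ neurons per unit at full scale. The next two theorems show that this works.

**Theorem 3 (Conditioning at all inputs).** *For a complete scaling there is $\delta_0>0$, and for each $R$ a constant $C_R$, such that the following hold with probability tending to one.*

*(a) $\|J(W+\Delta,D)\|\le C_R$ for all $D$ and all $\|\Delta\|_*\le R$.*

*(b) If, in addition, no single unit moves by more than $\delta_0$ in $\|\cdot\|_*$, then $\|J(W+\Delta,D)^{-1}\|\le C_R$. The map $x^0\mapsto x^L$ is then $C_R$-bi-Lipschitz on $\mathbb R^N$.*

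*(c) At initialization, the ordered singular values of $X_l$ are within $o(1)$ of the ordered numbers $\alpha_j|D_{jj}^l|$, padded with zeros, uniformly in $l$ and $D$.*

*When all $\alpha_j$ are equal, (a) and (b) remain true if $\phi$ is replaced in each unit by an arbitrary $\Lambda$-Lipschitz map of $\mathbb R^M$.*

The proof is in Appendix D. The last statement handles the trade-off of [1] for every $m\ge2$. Take $M=N/L$ and $A=\mathbf I$, and insert $m-2$ orthogonal hidden layers in each unit. No layer is multiplied by a small factor, yet the whole network has bounded condition number.

### D. The limit of training

For a complete scaling, define
$$\rho_N=\frac LN\sum_j\alpha_j\,\delta_{(\alpha_j,\beta_j)} .$$
These measures on $[0,C_0]^2$ have bounded mass, so every complete scaling has a weakly convergent subsequence. Given a nonzero limit $\rho$, we construct an **infinite network**.

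Its neurons are the tuples $(s,\alpha,\beta,\omega,\omega')$ with $\omega,\omega'\in\mathbb R^{\mathbb N}$. Their measure $\mathsf m$ is the product of Lebesgue measure on $(0,1]$, the measure $\rho$, and two standard Gaussian product measures. Put
$$\mathcal K=L^2(\mathsf m),\qquad \mathcal H=\mathbb R^{d+1}\oplus\mathcal K\oplus\mathcal K,$$
and let $\pi_1,\pi_2:\mathcal H\to\mathcal K$ be the last two coordinate maps. Choose an orthonormal basis $(\mathsf e_n)$ of $\mathcal H$ and define operators $\mathcal H\to\mathcal K$ by
$$\xi y=\sum_n\langle y,\mathsf e_n\rangle\omega_n,\qquad \zeta y=\sum_n\langle y,\mathsf e_n\rangle\omega'_n.$$
The initial weights are
$$U=\xi+\sqrt\alpha\,\pi_1,\qquad V^*=\zeta+\sqrt\alpha\,\pi_2. \tag{9}$$
The input is $x^0=(\mathbf z,0)\in\mathbb R^{d+1}$, and $w$ is the last basis vector of $\mathbb R^{d+1}$. The network is evaluated and trained by the same equations (3)–(5).

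**Theorem 4 (Limit of training).** *Suppose the scaling is complete, $\rho_N\to\rho\neq0$, and $\phi'$ is Lipschitz. Then (3)–(5) define a unique trajectory of the infinite network. Over any fixed number of steps, the following converge in probability to their counterparts in that network:*

1. *the outputs;*
2. *the inner products of the hidden states $x^{\lfloor sL\rfloor}$, across inputs, steps and fixed depths $s$;*
3. *weakly, the joint distribution under $\mathsf m$ of $(s,\alpha,\beta)$ and all the variables $h,p$.*

*The displacement $\|\Delta\|_*$ stays bounded, and the largest displacement of one unit tends to zero. Hence Theorem 3(a),(b) apply at every step.*

The proof is in Appendix E. If (2) also holds, Theorem 2 shows that the Jacobian spectrum at step $t$ and input $\mathbf z_q$ converges to $\nu_{\sigma_t}$, where
$$\int F\,d\sigma_t=\int F\big(\alpha^2\phi'(h_t)^2\big)\,\alpha\,\phi'(h_t)^2\,d\mathsf m . \tag{10}$$

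**Corollary 3.** *The infinite network has the following properties.*

*(a) If $\int\alpha\,d\rho=0$, all hidden states stay in $\mathbb R^{d+1}$ and $\sigma_t=0$.*

*(b) The dyadic quadratic variation of $s\mapsto x_t(s)$ is $\int\alpha\,\phi(h_t)^2d\mathsf m$. Suppose $\int\alpha\,d\rho>0$. Then, at every step, this is positive if $\phi$ has no zero, and $\sigma_t\ne0$ if $\phi'$ has no zero.*

*(c) For one input $\mathbf z\ne0$, the first update of a neuron changes its pre-activation, at fixed incoming signal, by*
$$-\beta\chi\,\|x_0(s)\|^2\phi'(h_0)\,p_0 .$$
*Given $(s,\alpha,\beta)$, the variables $h_0$ and $p_0$ are independent centered Gaussians with variances at least $|\mathbf z|^2$ and $1$.*

The proof is in Appendix F. For sigmoid or softplus, any $\rho$ with $\int\alpha\,d\rho>0$ therefore combines order-one updates inside the units, Brownian roughness in depth, and a nontrivial but well-conditioned Jacobian.

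## IV. Examples

The table applies the results to four scalings of Model II. We assume (2), and in the last two rows that $L$ divides $N$.

| Scaling | $M$ | $\alpha_j$ | $\beta_j$ | Limiting $\sigma$ | Local Jacobian |
|---|---|---|---|---|---|
| [1], Depth-μP | $N$ | $\sqrt{c/L}$ | $L^{-1/2}$ | Gaussian part only | vanishes |
| CompleteP | $N$ | $1/L$ | $1$ | zero | vanishes |
| Narrow units, cf. [18] | $N/L$ | $1$ | $1$ | jump part only | order one |
| Mixed scales | $N$ | $N/L$ ones, the rest $1/L$ | $1$ | jump part only | order one |

In the first row, Theorem 2 gives exactly the law of [1], with $\theta=\frac c{LN}\sum_{l,j}\phi'(h_j^l)^2$, now at every input and until time $o(N)$.

The last row keeps the usual full-width architecture and changes only the neuron scales and learning rates. Its training limit has $\rho=\delta_{(0,1)}+\delta_{(1,1)}$.

For ReLU in the last two rows, suppose a fraction $q$ of the neurons with $\alpha_j=1$ is active. Theorem 2 gives
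$$S(z)=\exp\left(-\frac{q(1+2z)}{1-z-z^2}\right).$$

## V. Discussion and Conclusion

Features can change in time of order one, but gradient independence describes the Jacobian spectrum until time of order $N$. The trade-off found in [1] belongs to the Gaussian part of (7). It can be avoided by reducing the number of full-scale neurons with depth instead of reducing the scale of every neuron.

The results have limits. Theorems 1 and 2 concern the distribution of singular values and do not exclude outliers. The time $N$ is sharp in the worst case, and particular tasks may never leave the regime. Theorem 4 gives no rate and treats a fixed number of steps, two-layer units and smooth activations. We report no experiments and make no claim about which $\rho$ generalizes best.

## Appendix

### A. Proof of Lemma 2

By (2), $L\le N^2$ for large $N$. We first show that, with probability tending to one,
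$$\max_l\|(\mathbf I+X_l)^{-1}\|\le C. \tag{11}$$
In Model I, regularity gives $\|X_l\|\le C/\sqrt L$, which suffices.

In Model II write $X_l=V^lYU^l$ with $Y=AD^l$. Then $\|Y\|\le C$ and $\|Y\|_F^2\le CN/L$. Two applications of (F1) with $r=\sqrt N$ give
$$\|V^lYU^l\|\le6\|Y\|+3\|Y\|_F/\sqrt N$$
except with probability $2e^{-N/2}$.

Split $X_l=X'+X''$, where $X'$ contains the neurons with $\alpha_j>\varepsilon$. The bound gives $\|X_l\|\le C$ and $\|X''\|\le6\Lambda\varepsilon+o(1)$. There are at most $C_0N/(L\varepsilon^2)=o(N)$ neurons in $X'$. By (F1), the joint Gram matrix of their vectors $u,v$ is within $\varepsilon$ of the identity, except with exponentially small probability. Hence $\|X'^2\|\le C\varepsilon$. For small $\varepsilon$ we get $\|X_l^2\|\le1/2$, and (11) follows from $(\mathbf I+X)^{-1}=(\mathbf I-X)(\mathbf I-X^2)^{-1}$.

The matrix $R=(\mathbf I+X)^{-1}$ satisfies $R=\mathbf I-RX=\mathbf I-X+XRX$. So on (11), for a unit vector $y$ and $X=X_l$ or $X_l^\top$,
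$$\log|(\mathbf I+X)^{\pm1}y|^2\le\pm2y^\top Xy+C\big(|Xy|^2+|X^\top y|^2\big). \tag{12}$$
Fix a unit vector $y_0$. At unit $l$, apply (12) to the direction $y$ of $J_{l-1}y_0$, or of $J_{l-1}^{-\top}y_0$. These matrices are almost surely invertible, and $y$ is independent of unit $l$.

*Model II.* Given $y$ and $U^l$, the variable $N|X_ly|^2$ is $|YU^ly|^2$ times a $\chi_N^2$ variable. Thus $|X_ly|^2\le10|YU^ly|^2$ except with probability $e^{-3N}$, and similarly for $X_l^\top$. Off these events, (12) is at most $Z_l$, where
$$NZ_l=\sum_j\big(\pm2Y_{lj}\gamma_j\gamma'_j+CY_{lj}^2(\gamma_j^2+\gamma_j'^2)\big).$$
Here $\gamma=\sqrt N\,U^ly$ and $\gamma'=\sqrt N\,(V^l)^\top y$ are independent standard Gaussian vectors given the past. Since the $Y_{lj}$ are bounded, there is $c_1>0$ with
$$\mathbb E\big[e^{c_1NZ_l}\mid\text{past}\big]\le\exp\Big(C\sum_jY_{lj}^2\Big)\le e^{CN/L}.$$

*Model I.* For regular weights, (12) is at most $Z_l+C/L$, where
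$$Z_l=\pm2y^\top X_ly\cdot1\{\|W_i^l\|\le3\text{ for all }i\ge2\}.$$
Given the past and $W_2^l,\dots,W_m^l$, this is a centered Gaussian of variance at most $C/(LN)$. The bound $e^{CN/L}$ on the exponential moment follows again.

In both models, $\mathbb P(\sum_{k\le l}Z_k>r)\le e^{(C-c_1r)N}$. Choose $r$ large and take a union bound over $l$ and over a $1/2$-net of the sphere with at most $5^N$ points. ∎

### B. Proof of Corollary 1(b)

Put $B_l=\mathbf I+\sqrt{c/L}\,W^l$ and $H_l=(J_LJ_l^{-1})^\top J_LJ_{l-1}^\top$. The flow satisfies
$$\dot B_l=-\frac c{NL}H_l,\qquad \dot{\mathcal L}=-\frac c{N^2L}\sum_l\|H_l\|_F^2 .$$
Work on the event of Lemma 2. As long as all $\|J_l^{\pm1}\|\le2K$, we have $\sum_l\|B_l(t)-B_l(0)\|\le Ct/N$. Applying (6) to each partial product shows that the bound $2K$ persists until a time $\tau_0N$, with $\tau_0>0$.

On this interval $\dot{\mathcal L}\le-c'\mathcal L/N$. The mean of $\mu(J)$ is $2\mathcal L$. It starts at $K^{-2}$ or more and is multiplied by at most $e^{-c'\tau}$ at time $\tau N$. All these spectra are supported in $[0,4K^2]$, so the spectrum moves by a positive constant in $\mathrm d$.

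The gates are identically one. By Theorem 1, the spectrum computed with $\widetilde W$ is within $o(1)$ of the initial spectrum. ∎

### C. Proof of Proposition 1

We have
$$\Theta=\frac1N\sum_{l,j}\alpha_j\beta_jQ_{lj},\qquad Q_{lj}=\phi'(h_j^l)^2\,p_{lj}^2\,\|x^{l-1}\|^2 .$$
It suffices to show $\mathbb P(Q_{lj}\ge c_1)\ge c_1$ uniformly in $(l,j)$. Indeed, the weighted fraction of such neurons then has mean at least $c_1$, so it is at least $c_1/2$ with probability at least $c_1/2$.

Given the past and $U^k$, the increment $x^k-x^{k-1}$ is a centered isotropic Gaussian. Given only the past, its expected squared $\mathcal H$-norm is at most $C(1+\|x^{k-1}\|^2)/L$. Hence
$$\mathbb E\|x^k\|^2\le C,\qquad \mathbb E\langle x^0,x^k-x^0\rangle^2\le C/N.$$
So $|\mathbf z|/2\le\|x^{l-1}\|\le C$ with probability at least $1/2$. Given $x^{l-1}$, the variable $h_j^l$ is $\mathcal N(0,\|x^{l-1}\|^2)$. With probability bounded below, it therefore falls in a fixed interval on which $|\phi'|$ is bounded below.

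Next put $y^l=v_{lj}$ and $y^k=(\mathbf I+X_k)y^{k-1}$ for $k>l$, using the true gates. These increments are also conditionally centered and isotropic, with expected squared length at most $C|y^{k-1}|^2/L$. The same argument gives $\mathbb E(y^l\cdot(y^L-y^l))^2\le C/N$. Thus $|y^L|\ge1/2$ with probability tending to one.

Finally $p_{lj}=w\cdot y^L$, and $w$ is independent of everything else. This proves the required bound. ∎

### D. Proof of Theorem 3

Here $U,V$ denote the initial operators. Lemmas 3 and 4 hold both for the infinite network and, with probability tending to one, for the finite networks.

**Lemma 3.** *We have $\|U\|,\|V\|\le C$. For $k\le k'\le\infty$ and every cell $I$ of level $k$,*
$$\|1_IUV1_I\|+\|T_{k'}-T_k\|\le\epsilon_k:=C2^{-k/2}+CL^{-1/2}\log^{3/2}L .$$
*The last term is absent for the infinite network.*

*Proof.* The operator $T_{k+1}-T_k$ is block diagonal over the cells of level $k$, and each block is a corner of $1_IUV1_I$. So it suffices to bound these blocks and sum over levels.

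For the infinite network, expand $UV$ using (9). We have $\pi_1\pi_2^*=0$ and $\|1_I\xi\|=\|1_I\zeta\|=\mathsf m(I)^{1/2}$. Hence $U,V$ are bounded and $\|1_IUV1_I\|\le C2^{-k/2}$.

For a finite network, in orthonormal coordinates, $U$ stacks the matrices $A^{1/2}U^l$ and $V$ concatenates the $V^lA^{1/2}$. Their norms are bounded by (F1). Gaussian concentration gives
$$\|V1_I\|_F\le\sqrt{N\mathsf m(I)}+r\sqrt{\alpha_{\max}/N}.$$
Apply (F1) conditionally on $V$, and use $\alpha_{\max}/N\le\kappa_N/L$. On the event $\|V\|\le C$ this yields
$$\|1_IUV1_I\|\le C\big(\mathsf m(I)^{1/2}+r/\sqrt L\big),$$
except with probability $2e^{-r^2/2}$. Take $r=2\sqrt{\log L}$ and a union bound over the $O(L)$ cells of level at most $\lceil\log_2L\rceil$. Finally, $\mathsf m(I)\le\kappa_N(2^{-k}+1/L)$, and $T_k$ is constant from level $\lceil\log_2L\rceil$ on. ∎

Let $U'=U+\Delta_1$ and $V'=V+\Delta_2$, with $\|\Delta_i\|_F\le R$. Then $Z=U'V'-UV$ is Hilbert–Schmidt. Round depths up by $s^{(k)}=2^{-k}\lceil2^ks\rceil$, and put $s^{(\infty)}=s$. The triangular operators of $(U',V')$ are
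$$T'_k=T_k+Z_k,$$
where $Z_k$ has kernel $Z(i,i')1\{s_i^{(k)}>s_{i'}^{(k)}\}$. They are uniformly bounded and converge in norm to $T'=T'_\infty$.

**Lemma 4.** *Let $D$ be an operator on $\mathcal K$ of norm at most $\Lambda$ that commutes with all depth projections. For all $k\le\infty$,*
$$\|(\mathbf I-T'_kD)^{-1}\|+\|(\mathbf I-(T'_k)^*D)^{-1}\|\le C_R .$$
*Equations (3), with $U',V',T'_k$, have a unique solution.*

*Proof.* Fix $k_0$ such that $\epsilon_{k_0}\le1/(8\Lambda)$ for large $N$. Measure depth by $s^{(k)}$. The map $I\mapsto\|1_IZ\|_F^2$ is then a measure of mass at most $C_R$.

Cut $(0,1]$ at quantiles of this measure and at the dyadic points of level $k_0$. This gives at most $C_R$ consecutive pieces, each inside a cell of level $k_0$. Each piece is a single point or satisfies $\|1_IZ\|_F\le1/(8\Lambda)$.

The operator $T'_k$ is block lower triangular for this partition. Its diagonal blocks vanish on single points, and on all pieces if $k<k_0$. Otherwise their norms are at most $\epsilon_{k_0}+1/(8\Lambda)\le1/(4\Lambda)$.

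The forward equations can therefore be solved piece by piece, by contraction. The adjoint equations are solved in the reverse order. Since the number of pieces and $\|T'_k\|$ are bounded, so are the inverses. ∎

*Parts (a) and (b).* Linearizing (3) and applying the Woodbury identity gives
$$J=\mathbf I+V'D(\mathbf I-T'D)^{-1}U',\qquad J^{-1}=\mathbf I-V'D\big(\mathbf I+(U'V'-T')D\big)^{-1}U'.$$
Lemma 4 proves (a).

For (b), the operator $U'V'-T'$ is block upper triangular for the same partition. The initial weights contribute at most $2\epsilon_{k_0}$ to the norm of each diagonal block. The perturbation contributes at most $1/(8\Lambda)$, or $C\delta_0$ on a single point. For small $\delta_0$, back substitution bounds the inverse.

The difference of the outputs at $x$ and $y$ equals $J(W+\Delta,D)(x-y)$, where the gates are difference quotients of $\phi$. This gives the bi-Lipschitz bound.

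If the $\alpha_j$ are equal, Lemma 4 allows any matrices $D^l$ with $\|D^l\|\le\Lambda$. A difference of two values of a $\Lambda$-Lipschitz map can always be written using such a matrix. This proves the last statement of the theorem.

*Part (c).* Split $X_l=X'+X''$ at $\alpha_j=\varepsilon$, as in Appendix A. Apply (F1) with $r=2\sqrt{\log L}$ to $A^{1/2}U^l$ and $V^lA^{1/2}$, restricted to $\alpha_j\le\varepsilon$. This gives $\|X''\|\le\Lambda\varepsilon+o(1)$ for all $l$ and $D$.

If $X'$ contains any neuron, then $L\le\kappa_NN/\varepsilon$. Its $o(N)$ vectors $u,v$ then have Gram matrix $\mathbf I+o(1)$, simultaneously for all $l$. Apply Weyl's inequality and let $\varepsilon\to0$. ∎

### E. Proof of Theorem 4

The *level-$k$ run* is (3)–(5) with every depth $s$ replaced by $s^{(k)}$. The true run has $k=\infty$.

Each term of an update has Hilbert–Schmidt norm at most $C|\chi|\,\|g\|\sup_s\|x(s)\|$ or $C|\chi|\,\|a\|\sup_s\|b(s)\|$. Also $\phi(h)=\phi(0)+Dh$ for a multiplication operator with $\|D\|\le\Lambda$. By Lemma 4 and induction on $t$, every run exists uniquely, and its signals and displacements are bounded by constants $C_t$, uniformly in $k$. For finite networks this holds with probability tending to one.

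We will use the following inequalities, valid for every $B>0$:
$$\begin{aligned}
\|(\phi'(h)-\phi'(\bar h))\bar p\|&\le CB\|h-\bar h\|+2\Lambda\|(|\bar p|-B)_+\|,\\
\|1_I\bar p\|&\le B\,\mathsf m(I)^{1/2}+\|(|\bar p|-B)_+\|.
\end{aligned} \tag{13}$$

**Step 1: convergence at a fixed level $k$.**

A level-$k$ run is a finite sequence of operations of three kinds:

- inner products, continuous functions of scalars, and linear combinations;
- the pointwise maps $\phi(h)$ and $\phi'(h)p$, and multiplication by $\beta$ or $1_I$;
- applications of $W$ or $W^*$, where $W$ now denotes one of the initial operators $1_IU$, $1_IV^*$.

This is because each update is a finite sum of rank-one operators. In a finite network, the $W$ are given by independent standard matrices, and $W^*a=W^\top(\alpha a)$. In the infinite network,
$$W=1_I(\gamma_W+\sqrt\alpha\,\pi_W),\qquad(\gamma_W,\pi_W)=(\xi,\pi_1)\text{ or }(\zeta,\pi_2).$$

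We construct inductively orthonormal vectors $e_1,\dots,e_r$ in the infinite network and $e_1^N,\dots,e_r^N$ in the finite one. We also construct arrays $\xi_j^N,\zeta_j^N$ of independent standard Gaussians, indexed by the finite neurons.

A *simple function* $a$ is given on each cell by a continuous function, of at most linear growth, of $\alpha,\beta$ and $(\xi e_j,\zeta e_j)_{j\le r}$. Its copy $a^N$ is the same function of the finite arrays. Inner products of copies converge in probability to those of the originals: their means converge because $\rho_N\to\rho$, and their variances are $O(N^{-2}\sum_{l,j}\alpha_j^2)=O(1/N)$.

Each index $j>d+1$ will belong to one operator $W$, written $j\in W$, and will carry a simple function $c_j$ on the cell of $W$. We maintain four properties, where $o(1)$ means convergence to zero in norm, in probability.

1. For $j\in W$, $e_j=\pi_W^*\sqrt\alpha\,c_j$. Consequently $We_j=1_I\gamma_We_j+1_{\{j\in W\}}\alpha c_j$ for every $j$.
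2. $We_j^N=(We_j)^N+o(1)$ for every $j$ and $W$.
3. For $j\in W$, the vectors $W^*c_j$ and $W^*c_j^N$ lie in the spans of the first $j$ vectors of their respective bases, and the coefficients converge.
4. The finite matrices have been revealed only through all the $We_j^N$, and through $W^*c_j^N$ for $j\in W$.

Let $\Pi$ project onto the span of the $e_j^N$. Let $Q_W$ be the Euclidean projection onto the span of the $\alpha c_j^N$, $j\in W$. Every query depends only on earlier answers and independent randomness, and property 3 gives $Q_WW\Pi^\perp=0$. By Gaussian conditioning, the matrices are conditionally independent, with laws
$$W\Pi+Q_W^\perp\widetilde W\Pi^\perp,\qquad\widetilde W\text{ standard}. \tag{14}$$

Start with the standard basis of $\mathbb R^{d+1}$. For its finite counterpart, orthonormalize the columns of $W_{\rm in}$ and $w$, which changes them by $o(1)$. The products $We_j^N$ are the first Gaussian arrays.

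We claim that every vector computed in the infinite run lies in the span of the $e_j$, and that every computed function is simple. We also claim that their finite counterparts are, up to $o(1)$, the same linear combinations and the copies. By Lemma 3, (13) and property 2, all operations preserve this claim except possibly $W^*$.

So let $a$ be simple and supported on the cell of $W$. By linearity and property 3, we may assume $\langle a,\alpha c_j\rangle=0$ for $j\in W$. If $y$ is orthogonal to all the $e_j$, then $\gamma_Wy$ is centered and independent of $a$. Hence
$$W^*a=\sum_{j\le r}\langle\gamma_We_j,a\rangle e_j+\pi_W^*\sqrt\alpha\,a ,$$
and the last vector is orthogonal to every $e_j$.

In the finite network, property 2 gives $\langle e_j^N,W^*a^N\rangle\to\langle\gamma_We_j,a\rangle$. The vectors $\alpha c_j^N/\sqrt N$, $j\in W$, are asymptotically orthonormal and asymptotically orthogonal to $\alpha a^N/\sqrt N$. So (14) gives
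$$\|\Pi^\perp W^*a^N\|^2=\frac1N|Q_W^\perp\alpha a^N|^2+o(1)\ \longrightarrow\ \int\alpha a^2\,d\mathsf m .$$
If this limit is zero, the claim holds and we reveal nothing new.

Otherwise, rescale $a$ so that the limit is one. Assign $r+1$ to $W$, and put $c_{r+1}=a$ and $e_{r+1}=\pi_W^*\sqrt\alpha\,a$. Reveal $W^*a^N$, let $e_{r+1}^N$ be the normalization of $\Pi^\perp W^*a^N$, and enlarge $Q_W$. Properties 1 and 3 hold.

Now reveal $W'e_{r+1}^N$ for every $W'$. Its component orthogonal to the range of $Q_{W'}$ is conditionally standard Gaussian. Complete it to a new Gaussian array by adding an independent Gaussian in that range. The added vector is $o(1)$ in $\mathcal K$, since the range has bounded dimension.

The remaining component $Q_{W'}W'e_{r+1}^N$ is determined by
$$\langle c_j^N,W'e_{r+1}^N\rangle=\langle W'^*c_j^N,e_{r+1}^N\rangle\to1_{\{j=r+1\}},\qquad j\in W'.$$
It equals $\alpha c_{r+1}^N+o(1)$ if $W'=W$, and zero otherwise. This restores properties 2 and 4 and proves the claim.

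The three convergence statements therefore hold at each fixed level. Norms such as $\|(|p|-B)_+\|$ converge as well.

**Step 2: comparison of level $k$ with the true run.**

For the infinite network, call a quantity *negligible* if it tends to zero as $k\to\infty$. For finite networks, call it negligible if it tends to zero in probability as $N\to\infty$ and then $k\to\infty$.

Mark one of the two runs with bars, and suppose it has this property:

**(UI)** For each $\varepsilon>0$ there is $B$ such that $\|(|\bar a|-B)_+\|+\|(|\bar p|-B)_+\|$ is at most $\varepsilon$ plus a negligible quantity, at all inputs and steps considered.

We show by induction on $t$ that the runs differ negligibly. By (13), $\max_I(\|1_I\bar a\|+\|1_I\bar g\|)$ is negligible, the maximum being over cells of level $k$. By (5), so is
$$\max_I\big(\|1_I\bar\Delta_1\|_F+\|\bar\Delta_21_I\|_F\big). \tag{15}$$
The operator $\bar Z_\infty-\bar Z_k$ is block diagonal over these cells. Its norm is at most $\max_I\|1_I\bar Z1_I\|_F$, which is at most a constant times (15).

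Suppose the weights at step $t$ differ negligibly in Hilbert–Schmidt norm. Let $T'$ and $\bar T'$ be the triangular operators used by the two runs. Lemma 3 and the preceding estimate show that $\|T'-\bar T'\|$ is negligible. With $D$ the difference quotient of $\phi$,
$$(\mathbf I-T'D)(h-\bar h)=(U'-\bar U')x^0+(T'-\bar T')\bar a,$$
$$\big(\mathbf I-T'^*\phi'(h)\big)(p-\bar p)=(V'-\bar V')^*w+(T'-\bar T')^*\bar g+T'^*\big(\phi'(h)-\phi'(\bar h)\big)\bar p .$$
By Lemma 4 and (13), the differences of $h,a,p,g,f,\chi$ are negligible.

For each neuron, the indicators in (4) for the two runs differ only within one cell. So the incoming signals differ negligibly, uniformly over neurons. By (5), the next weights differ negligibly, which closes the induction.

**Step 3: conclusion.**

For the infinite network, put the bars on the true run. Its signals are fixed elements of $L^2$, so (UI) holds. Thus the infinite level-$k$ runs converge in norm to the true run, and they satisfy (UI) too.

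By Step 1, the finite level-$k$ runs then satisfy (UI). Apply Step 2 again with the bars on them. These two comparisons and Step 1 prove the three convergence statements. A general depth $s$ is replaced by an endpoint of its cell, at negligible cost.

Every unit lies in one cell. So (15) and Step 2 show that the largest displacement of a unit in the true run is negligible. It does not depend on $k$, so it tends to zero in probability. ∎

### F. Proof of Corollary 3

(a) If $\int\alpha\,d\rho=0$, Step 1 never adds a basis vector. All level-$k$ hidden states lie in $\mathbb R^{d+1}$, and so do their limits. Equation (10) gives $\sigma_t=0$.

(b) The increment over a cell is
$$V'1_Ia=\pi_2^*\sqrt\alpha\,1_Ia+(\zeta^*+\Delta_2)1_Ia.$$
Since $\|\zeta^*1_I\|=\mathsf m(I)^{1/2}$ and $\Delta_2$ is Hilbert–Schmidt, $\max_I\|(\zeta^*+\Delta_2)1_I\|\to0$ as $k\to\infty$. Summing the squared norms gives the formula. The positivity statements follow from it and from (10).

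(c) Work at level $k$ and step zero. By induction over cells, $a$ does not depend on $\omega'$, so $\zeta^*1_Ia=0$. The forward increments thus lie in the range of $\pi_2^*$, and $h=\xi x(s)$.

By backward induction, $g$ is odd in $\omega'$, so $\xi^*1_Ig=0$. The backward increments lie in the range of $\pi_1^*$, and $p=\zeta b(s)$.

These increments are orthogonal to $\mathbb R^{d+1}$, so $\|x(s)\|\ge|\mathbf z|$ and $\|b(s)\|\ge1$. Let $k\to\infty$ and take $y=x_0(s)$ in (5). ∎
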